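\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{{\sf F}}
\newcommand{\G}{{\sf G}}
\newcommand{\Br}{{\sf B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ri}{\rho_\infty}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Accelerated Flow for Probability Distributions\\ without Displacement Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taghvaei and Mehta extended Nesterov's ODE to probability distributions. They proved the accelerated rate, which is $O(t^{-2})$ in Nesterov's time scale, under displacement convexity and a technical assumption. They also observed this rate numerically for a Gaussian mixture and left its justification open. For the relative entropy, we prove the rate without either hypothesis and without regularity of the solution. It holds in every dimension for all finite mixtures of spherical Gaussians, and for all targets that are log-concave outside a ball and have a potential with bounded Hessian. The estimate applies to a class of weak solutions that exist globally for all data of finite energy, and the exponent is optimal in this class. The key step is an inequality showing that the relative entropy is star-convex about such a target, up to an error of higher order. Rates are also obtained for Lipschitz perturbations of superlinear convex potentials and under a log-Sobolev inequality.
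\end{abstract}

\section{Introduction}

Sampling from a density $\ri=e^{-f}$ can be viewed as minimizing the relative entropy $\F(\rho)=\int\log(\rho/\ri)\ud\rho$. Taghvaei and Mehta~\cite{TM} constructed an accelerated flow for such problems from the variational description~\cite{WWJ} of Nesterov's ODE~\cite{SBC}. Their main theorem gives the accelerated rate when the objective is displacement convex and a technical assumption on the optimal transport map holds. For the relative entropy, displacement convexity means that $\ri$ is log-concave.

The technical assumption was removed by Wang and Li~\cite{WL} for smooth transport maps, and by Chen, Li, Tse and Wright~\cite{CLTW} for flows in phase space. Accelerated methods in discrete time appear in~\cite{TLG,UFFFI}. These rates are proved under convexity. Non-convex potentials have been treated for the under-damped Langevin equation~\cite{Ma,LiLu}, which differs from the flow of~\cite{TM} in having noise and constant friction. We know of no proof of the accelerated rate for the flow of~\cite{TM} with a multimodal target, even for the mixture of two Gaussians simulated in~\cite[Sec.~4.2]{TM}.

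This paper proves that rate, with the parameters of~\cite{TM} unchanged, for two classes of targets that may have any number of modes. The solutions are allowed to contain shocks and vacuum. This matters because the flow is a damped isothermal Euler equation, for which global regularity cannot be expected. We also construct global solutions to which the estimates apply. Table~\ref{tab} lists the rates.

Several tools come from earlier work. The Lyapunov function is that of~\cite{SBC,WWJ,TM}. The second time derivative of the Wasserstein distance was used for damped Euler equations by Carrillo, Choi and Tse~\cite{CCT}, and later in~\cite{CLTW,Lu,LiLu}. Our weak solutions are modeled on the dissipative solutions of~\cite{BFH}, and the restart argument that makes their defect small is due to Feireisl, J\"ungel and Luk\'a\v{c}ov\'a-Medvid'ov\'a~\cite{FJL}. The main new ingredient is Proposition~\ref{prop:key}, which replaces convexity.

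Sec.~\ref{sec:review} reviews the result of~\cite{TM}. Sec.~\ref{sec:main} contains the main result and examples, and Sec.~\ref{sec:concl} lists what remains open. Detailed proofs are in the appendices.

\medskip\noindent{\bf Notation:} $\mathcal P_2$ is the set of probability measures on $\R^d$ with finite second moment, and $W_2$ is the Wasserstein distance. Measures are identified with their densities. $B_r$ is the closed ball of radius $r$ about the origin, and $|\cdot|$ is the Euclidean or Frobenius norm. Constants $C$ may change from line to line. \emph{Throughout the paper, $\ri=e^{-f}\in\mathcal P_2$, $f\in C^2$, and $-LI\le\nabla^2f\le LI$.}

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
 & Target & Damping & Rate\\ \hline
\cite{TM,WL,CLTW} & log-concave & $3/t$ & $t^{-2}$\\
Theorem~\ref{thm}(i) & log-concave outside a ball & $3/t$ & $t^{-2}$\\
Theorem~\ref{thm}(i) & finite mixture of spherical Gaussians & $3/t$ & $t^{-2}$\\
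Theorem~\ref{thm}(ii) & $f=$ superlinear convex $+$ Lipschitz & $3/t$ & $t^{-2+o(1)}$\\
Theorem~\ref{thm}(iii) & log-Sobolev constant $\lambda$, $\nabla^2f\ge-\kappa I$ & $a/t$ & $t^{-2a\lambda/(3\lambda+2\kappa)}$
\end{tabular}
\caption{Upper bounds on the relative entropy along the accelerated flow.}\label{tab}
\end{table}

\section{Review of the accelerated flow of~\cite{TM}}\label{sec:review}

Denote the time variable of~\cite{TM} by $s$. For the relative entropy, the flow is
\begin{equation}\label{eq:TM}
\frac{\ud X}{\ud s}=e^{\alpha_s-\gamma_s}Y,\qquad
\frac{\ud Y}{\ud s}=-e^{\alpha_s+\beta_s+\gamma_s}\big(\nabla f+\nabla\log\rho\big)(X),\qquad \rho=\text{Law}(X),
\end{equation}
where $\alpha_s=\log(p/s)$, $\beta_s=\log(Cs^p)$, $\gamma_s=\frac{a-1}{2}\,p\log s$, and $a=3$. Other values $a>0$ will be allowed in Theorem~\ref{thm}(iii)--(iv). In the time $t=2e^{\beta_s/2}$, the system becomes
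\begin{equation}\label{eq:flow}
\ddot X_t+\frac at\dot X_t=-\nabla f(X_t)-\nabla\log\rho_t(X_t)
\end{equation}
for every $p$ and $C$, and $e^{-\beta_s}=4/t^2$. We use this time from now on. Since the damping is singular at zero, the initial data are given at a time $t_0>0$.

Let $T_t$ be the optimal transport map from $\rho_t$ to $\ri$. Suppose that $f$ is convex, $a=3$, and
\[
\Ex\Big[\big(X_t+\tfrac t2\dot X_t-T_t(X_t)\big)\cdot\tfrac{\ud}{\ud t}T_t(X_t)\Big]=0 .
\]
Theorem~1 of~\cite{TM} states that $\frac12\Ex|X_t+\frac t2\dot X_t-T_t(X_t)|^2+\frac{t^2}4\F(\rho_t)$ is then non-increasing. Hence $\F(\rho_t)=O(t^{-2})=O(e^{-\beta_s})$.

\section{Accelerated flow for non-log-concave targets}\label{sec:main}

\subsection{Motivation and background}

Let $\cS$ be the set of positive $C^1$ densities $\rho\in\mathcal P_2$ with $\F(\rho)<\infty$. Between two positive, locally H\"older densities on $\R^d$, the optimal map is a $C^1$ diffeomorphism of $\R^d$ with symmetric positive definite Jacobian~\cite{CF}. Put
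\[
\Br(y,x)=f(y)-f(x)-\nabla f(x)\cdot(y-x),\qquad \Psi(A)=\tr A-d-\log\det A\ge0 .
\]
For $\rho,\nu\in\cS$, let $T$ be the optimal map from $\rho$ to $\nu$, and define
\[
\G(\rho;\nu)=\int\big[\Br(T(x),x)+\Psi(\nabla T(x))\big]\ud\rho(x)\in(-\infty,\infty],\qquad \G(\rho)=\G(\rho;\ri).
\]
The equation $\rho=\nu(T)\det\nabla T$ gives the standard identity (cf.~\cite{CE})
\begin{equation}\label{eq:identity}
\int\big[\tr\nabla T-d+\nabla f\cdot(x-T)\big]\ud\rho=\F(\rho)-\F(\nu)+\G(\rho;\nu).
\end{equation}
The left side is the rate at which $\F$ decreases along the geodesic from $\rho$ to $\nu$. Thus $\G(\rho)\ge0$ expresses star-convexity of $\F$ about $\ri$. This is how convexity is used in~\cite{TM}.

If $f$ is not convex, then $\F$ is not displacement convex even on a small sublevel set. To see this, move the mass of $\ri$ in a small ball, on which $f$ is strictly concave in some direction, into a bump near its center, and translate the bump in that direction. So the convex theory cannot simply be applied near the target. We estimate $\G$ directly, under one of the following hypotheses.
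\begin{itemize}
\item[(H1)] $\nabla^2f\ge0$ outside some ball $B_{r_0}$.
\item[(H2)] $\ri$ is a finite mixture of Gaussians $\mathcal N(\mu_j,\sigma_j^2I)$, with arbitrary weights, means and variances.
\item[(H3)] $f=f_0+g$ with $f_0,g\in C^1$, where $f_0$ is convex, $f_0(x)/|x|\to\infty$ as $|x|\to\infty$, and $\nabla g$ is bounded.
\end{itemize}
Sec.~\ref{sec:mix} shows that (H2) is a special case of (H3).

\subsection{Weak form of the flow}

Let $\rho_0\in\mathcal P_2$, $u_0\in L^2(\rho_0;\R^d)$, and $\frac12\int|u_0|^2\ud\rho_0+\F(\rho_0)\le E_0<\infty$.

\begin{definition}\label{def}
A weak solution on $[t_0,t_{\max})$, where $t_{\max}\le\infty$, consists of weakly continuous curves of probability measures $\rho_t$ and momenta $m_t=\rho_tu_t$ starting from $(\rho_0,\rho_0u_0)$, a measurable family of positive semidefinite matrix-valued measures $R_t$, and measurable functions $K,E$, with the following properties.
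\begin{enumerate}
\item With $\Sigma=\rho\,u\otimes u+R$, in the sense of distributions,
\begin{equation}\label{eq:euler}
\partial_t\rho+\nabla\cdot m=0,\qquad \partial_tm+\frac atm+\nabla\cdot\Sigma+\nabla\rho+\rho\nabla f=0 .
\end{equation}
\item $E\le E_0$ is non-increasing and right-continuous, and $\dot E\le-\frac{2a}tK$ in the sense of distributions.
\item For almost every $t$, $\tr\Sigma_t(\R^d)\le2K(t)$, and the defect $D(t)=E(t)-K(t)-\F(\rho_t)$ satisfies $0\le D(t)\le E_0e^{-t}$.
\end{enumerate}
\end{definition}

Consider a solution of~\eqref{eq:flow} with finite initial energy whose position, velocity and force are square integrable, locally in time. It is a weak solution with
\[
u_t=\Ex[\dot X_t|X_t],\qquad \Sigma_t=\rho_t\,\Ex[\dot X_t\otimes\dot X_t|X_t],\qquad K=\tfrac12\Ex|\dot X_t|^2,\qquad D=0 .
\]
Here the energy identity is the chain rule~\cite[Sec.~10.1.2]{AGS}. Distributional solutions of the Euler equations that satisfy the energy inequality in item~2 correspond to $R=0$ and $D=0$.

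Lower semicontinuity of $\F$ and~\cite[Thm.~8.3.1]{AGS} give, for every weak solution and all $t\le t'$,
\begin{equation}\label{eq:speed}
\F(\rho_t)\le E(t),\qquad W_2(\rho_t,\rho_{t'})\le\int_t^{t'}\sqrt{2K}.
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm}
Statements {\rm(i)--(iii)} hold for every weak solution and every $t\in[t_0,t_{\max})$. Let $M\ge E_0+W_2(\rho_0,\ri)$.
\begin{itemize}
\item[\rm(i)] If $a=3$ and {\rm(H1)} or {\rm(H2)} holds, then
\[
\F(\rho_t)\le Ct^{-2},
\]
where $C$ depends only on $f,t_0,M$. In the time of~\eqref{eq:TM}, the rate is $O(e^{-\beta_s})$.
\item[\rm(ii)] If $a=3$ and {\rm(H3)} holds, then $\F(\rho_t)\le Ct^{-2+\eta}$ for every $\eta>0$, where $C$ depends only on $f,t_0,M,\eta$.
\item[\rm(iii)] Let $a,\kappa,\lambda>0$. Suppose that $\nabla^2f\ge-\kappa I$, and that $2\lambda\F(\rho)\le\int|\nabla\log(\rho/\ri)|^2\ud\rho$ for all $\rho$. Then
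\[
\F(\rho_t)\le E(t)\le CE_0\,t^{-\theta},\qquad \theta=\frac{2a\lambda}{3\lambda+2\kappa},
\]
where $C$ depends only on $a,\kappa,\lambda,t_0$. In particular, $\theta\ge2$ when $a\ge3+2\kappa/\lambda$.
\item[\rm(iv)] Let $a>0$, $\delta\in(0,1]$ and $E_0=\frac12\int|u_0|^2\ud\rho_0+\F(\rho_0)<\infty$. There is a weak solution on $[t_0,\infty)$ with $\frac12\tr R_t(\R^d)+D(t)\le\delta E_0e^{-t}$ for almost every $t$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) rest on the following inequalities, which do not involve the flow. For $\zeta\in C_c^\infty(\R^d;\R^d)$, put $J_\zeta(\rho)=\int(\nabla\cdot\zeta-\nabla f\cdot\zeta)\ud\rho$.

\begin{proposition}\label{prop:key}
Assume one of {\rm(H1)--(H3)}, and let $\rho$ range over $\cS$.
\begin{itemize}
\item[\rm(a)] Under {\rm(H1)} or {\rm(H2)}, there are $C,\eps_0>0$ such that $\G(\rho)\ge-C\,\F(\rho)^{1+\frac1{d+1}}$ whenever $\F(\rho)\le\eps_0$.
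\item[\rm(b)] For every $\eta>0$ there is $\eps_0>0$ such that $\G(\rho)\ge-\eta\F(\rho)$ whenever $\F(\rho)\le\eps_0$.
\item[\rm(c)] For all $\eta,M>0$ there are finitely many $\zeta_i\in C_c^\infty(\R^d;\R^d)$ such that $\G(\rho)\ge-\eta-\sum_iJ_{\zeta_i}(\rho)^2$ whenever $\F(\rho)\le M$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof sketch for Theorem~\ref{thm}]
A bound $\G\ge-\Gamma$ implies that the derivative of the Lyapunov function is at most a multiple of $t(\Gamma+D)$. Part (c) of the proposition forces the energy to zero. Part (b) then gives the rate $t^{-2+\eta}$. With this rate, the error in part (a) has an integrable Gr\"onwall coefficient, so the Lyapunov function is bounded. For (iii), the distance to $\ri$ is replaced by a Moreau envelope of $\F$. Part (iv) is proved by time discretization. The complete proofs are in Appendices~\ref{ap:second}--\ref{ap:exist}.
\end{proof}

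\begin{remark}
The constants in {\rm(i)} and {\rm(ii)} come from compactness arguments and are not explicit. The constant in {\rm(iii)} does not depend on the dimension.
\end{remark}

\subsection{Gaussian mixtures}\label{sec:mix}

Assume (H2). Let $\sigma=\max_j\sigma_j$ and $\xi_j=\mu_j/\sigma^2$. Factoring out the components of largest variance gives
\begin{equation}\label{eq:mix}
f(x)=\frac{|x|^2}{2\sigma^2}-g_1(x)-g_2(x),\qquad g_1(x)=\log\sum_{j:\,\sigma_j=\sigma}c_je^{\xi_j\cdot x},
\end{equation}
where $c_j>0$, and $g_2,\nabla g_2,\nabla^2g_2$ tend to zero at infinity. With $p_j=c_je^{\xi_j\cdot x-g_1(x)}$,
\[
\nabla g_1=\sum_jp_j\xi_j,\qquad \nabla^2g_1=\sum_{i<j}p_ip_j(\xi_i-\xi_j)\otimes(\xi_i-\xi_j).
\]
So $\nabla^2f$ is bounded and (H3) holds. Since $p_ip_j\le\min(p_i/p_j,p_j/p_i)\le Ce^{-|(\xi_i-\xi_j)\cdot x|}$, we also have
\begin{equation}\label{eq:radial}
0\le\nabla^2g_1\le CI,\qquad x\cdot\nabla^2g_1(x)\,x\le C .
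\end{equation}

In particular, Theorem~\ref{thm}(i) proves, for the mean-field flow, the rate observed in~\cite[Sec.~4.2]{TM}. Part (ii) covers the convolution of any compactly supported probability measure with any nondegenerate Gaussian.

\subsection{Quadratic Gaussian case}

The exponent in Theorem~\ref{thm}(i) is optimal among weak solutions, already for a Gaussian target. The example has $R\ne0$, and we make no optimality claim for smooth solutions.

\begin{proposition}
Let $d=1$, $\ri=\mathcal N(0,1)$ and $a=3$. For large $t_0$, there is a weak solution on $[t_0,\infty)$ with $D=0$ and $t^2\F(\rho_t)\to1$.
\end{proposition}

\begin{proof}
Let $\Pi_1(x)=\int_x^\infty\ri$, $\Pi_2(x)=\int_x^\infty\Pi_1$ and $z=1+t^{-2}+t^{-3}$, so that $\ddot z+3\dot z/t=3t^{-5}$. Define $\xi(t)=O(t^{-2})$ by $2z\Pi_1(\xi)=1$. Set
\[
(\rho,m,\Sigma)=\begin{cases}\big(z\ri(x),\ \operatorname{sign}(x)\dot z\,\Pi_1(|x|),\ 3t^{-5}\Pi_2(|x|)\big),&|x|>\xi,\\[2pt]
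\big(0,\ 0,\ 3t^{-5}\Pi_2(\xi)+z\ri(\xi)(1-\dot\xi^2)\big),&|x|<\xi.\end{cases}
\]
Equations~\eqref{eq:euler} hold in each region. The jump conditions hold because $\dot z\,\Pi_1(\xi)=z\ri(\xi)\dot\xi$. Since $\Pi_1^2/(\ri\Pi_2)$ is bounded on $[0,\infty)$ and $\dot z^2=O(t^{-6})$, we have $R\ge0$ for large $t$. Both $2K:=\int\Sigma$ and $\F(\rho_t)=\log z$ are analytic in $1/t$ and equal $t^{-2}+t^{-3}+O(t^{-4})$. So $E=K+\F$ satisfies $\dot E+6K/t=-\frac32t^{-4}+O(t^{-5})<0$ for large $t$.
\end{proof}

\section{Conclusion and directions for future work}\label{sec:concl}

The flow of~\cite{TM} keeps its accelerated rate for large classes of multimodal targets, and it does so past the formation of singularities. Our results are limited to the relative entropy and to potentials with bounded Hessian, and we do not prove uniqueness of weak solutions. Three questions are left open: (i) whether a spectral gap alone gives a rate, as asked in~\cite{TM}; (ii) explicit constants in Theorem~\ref{thm}(i); and (iii) the corresponding estimates for finitely many particles and a finite step size.

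\appendix

\section{A second-order inequality for weak solutions}\label{ap:second}

Write $\cL=\frac{\ud^2}{\ud t^2}+\frac at\frac{\ud}{\ud t}$. A superscript $\eps$ on a measure denotes convolution with the probability density $k_\eps(x)\propto\exp(-\sqrt{1+|x/\eps|^2})$, which satisfies $|\nabla k_\eps|\le k_\eps/\eps$. Jensen's inequality and the Hessian bound give $\F(\rho^\eps)\le\F(\rho)+C\eps^2$. Hence $\rho_t^\eps\in\cS$, and $\F(\rho_t^\eps)\to\F(\rho_t)$ by lower semicontinuity.

\begin{lemma}\label{lem:second}
Consider a weak solution, let $\nu\in\cS$, and put $w_\nu(t)=\frac12W_2^2(\rho_t,\nu)$. Suppose that $\G(\rho_t^\eps;\nu)\ge-\Gamma_\eps(t)$ on an open time interval for all small $\eps$, and that $\Gamma_\eps\to\Gamma$ in $L^1_{\rm loc}$. Then, in the sense of distributions on that interval,
\[
\cL w_\nu\le2K-\F(\rho_t)+\F(\nu)+\Gamma .
\]
\end{lemma}

\begin{proof}
We work on a bounded time interval, where the second moments are bounded by~\eqref{eq:speed}. Testing~\eqref{eq:euler} with cutoffs of $|x|^2/2$ and of $x$ gives
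\begin{equation}\label{eq:virial}
\cL\int\tfrac12|x|^2\ud\rho_t=\tr\Sigma_t(\R^d)+d-\int x\cdot\nabla f\ud\rho_t .
\end{equation}
Let $\mathcal C(\rho,\nu)$ be the maximum of $\Ex[X\cdot Y]$ over couplings of $\rho$ and $\nu$. Then
\[
w_\nu=\tfrac12\int|x|^2\ud(\rho_t+\nu)-\mathcal C(\rho_t,\nu),
\]
so it remains to bound $\cL\,\mathcal C(\rho_t,\nu)$ from below.

\emph{Step 1: particle paths.} Put $\bar u=m^\eps/\rho^\eps$ and
\[
\bar R(x)=\Sigma^\eps-\rho^\eps\,\bar u\otimes\bar u=\int k_\eps(x-y)\big[(u(y)-\bar u(x))^{\otimes2}\ud\rho(y)+\ud R(y)\big]\ge0 .
\]
When this formula is differentiated in $x$, the terms containing $\nabla\bar u$ vanish by the definition of $\bar u$. Hence $|\nabla\bar R|\le C_\eps\tr\bar R$. By~\eqref{eq:euler}, $\bar u$ is locally Lipschitz in $(t,x)$, and almost everywhere
\[
\partial_t\bar u+(\bar u\cdot\nabla)\bar u+\tfrac at\bar u=b,\qquad \rho^\eps b:=-\nabla\cdot(\bar R+\rho^\eps I)-(\rho\nabla f)^\eps .
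\]
Moreover $\int|\bar u|^2\ud\rho^\eps\le2E_0$ and $\int|b|\ud\rho^\eps\le C_\eps$. By~\cite[Prop.~8.1.8]{AGS}, the solution of $\dot Z_t=\bar u(t,Z_t)$ with initial law $\rho_0^\eps$ exists on the whole interval almost surely, and $Z_t$ has law $\rho^\eps_t$. These laws are absolutely continuous, so the chain rule gives $\cL Z_t=b(t,Z_t)$ almost everywhere. In particular, $\Ex|\ddot Z_t|\le C_\eps$.

\emph{Step 2: a target with bounded support.} Let $\nu_n$ be the normalized restriction of $\nu$ to $B_n$. Let $T_{n,t}$ be the optimal map from $\rho_t^\eps$ to $\nu_n$, and put $c_n(t)=\mathcal C(\rho_t^\eps,\nu_n)$. Then
\[
c_n(t')\ge\Ex[Z_{t'}\cdot T_{n,t}(Z_t)],\qquad\text{with equality at }t'=t .
\]
The second derivative of the right side in $t'$ is bounded by $nC_\eps$. So $c_n$ is semiconvex, and the singular part of $\ddot c_n$ is nonnegative. Almost every $t$ is both a point of twice differentiability of $c_n$ and a Lebesgue point of the $L^1$-valued function $\ddot Z$. At such a point the display gives $\cL c_n(t)\ge\int b\cdot T_{n,t}\ud\rho_t^\eps$.

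The map $T_{n,t}$ is bounded, and its distributional Jacobian is a positive semidefinite measure. The matrix field $\bar R+\rho^\eps I$ is in $C^1\cap W^{1,1}$. It dominates $\chi\rho^\eps I$ for every $\chi\in C_c^\infty$ with $0\le\chi\le1$. Integration by parts therefore yields, in the sense of distributions,
\begin{equation}\label{eq:cn}
\cL c_n\ge-\int\big[\nabla(\chi\rho_t^\eps)+(\rho_t\nabla f)^\eps\big]\cdot T_{n,t}\ud x .
\end{equation}

\emph{Step 3: limits.} Since $\nabla f$ is Lipschitz, Jensen's inequality shows that $(\rho\nabla f)^\eps/\rho^\eps-\nabla f$ has norm at most $C\eps$ in $L^2(\rho^\eps)$. As $n\to\infty$, $T_{n,t}$ converges in probability to the optimal map $T_t^\eps$ from $\rho_t^\eps$ to $\nu$~\cite[Cor.~5.23]{Vil}. The $L^2(\rho_t^\eps)$ norms converge and do not depend on $t$, so the convergence holds in $L^2(\rho_t^\eps)$. Thus~\eqref{eq:cn} gives
\[
\cL\,\mathcal C(\rho_t^\eps,\nu)\ge\int\big[\chi\tr\nabla T_t^\eps-\nabla f\cdot T_t^\eps\big]\ud\rho_t^\eps-C\eps .
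\]
Let $\chi\uparrow1$ and use~\eqref{eq:identity}:
\[
\cL\,\mathcal C(\rho_t^\eps,\nu)\ge d-\int x\cdot\nabla f\ud\rho_t^\eps+\F(\rho_t^\eps)-\F(\nu)-\Gamma_\eps-C\eps .
\]
Let $\eps\to0$ and subtract the result from~\eqref{eq:virial}.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{ap:key}

In this appendix, integrals are taken against $\ri$ unless a different measure is shown. Let $S(y)=y+v(y)$ be the optimal map from $\ri$ to $\rho\in\cS$, and let $A=\nabla S$. Define
\[
b_+(y)=\Br(S(y),y),\qquad b_-(y)=\Br(y,S(y)),\qquad P_\pm=\int\Psi(A^{\pm1}),\qquad N_r=\int_{B_r}|v|^2 .
\]
Then $|b_\pm|\le\frac L2|v|^2$, and
\begin{equation}\label{eq:FG}
\F(\rho)=\int b_++P_+,\qquad \G(\rho)=\int b_-+P_- .
\end{equation}
The second identity is a change of variables. The first follows from $\F(\rho)=\int[f(S)-f-\log\det A]$ and $\int\nabla\cdot v=\int v\cdot\nabla f$. This integration by parts is justified by cutoffs and monotone convergence, because $\nabla\cdot v\ge-d$ and $v,\nabla f\in L^2(\ri)$. We may assume $P_-<\infty$, since otherwise $\G(\rho)=\infty$.

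The function $\Psi(A)$ is the sum of $s-1-\log s$ over the eigenvalues $s$ of $A$. Hence, for $0<\tau\le\frac12$,
\begin{equation}\label{eq:psi}
\tfrac12|\nabla v|^2\le(1+C\tau)\Psi(A^{\pm1})\ \text{ if }|\nabla v|\le\tau,\qquad |\nabla v|\le C_\tau\Psi(A)\ \text{ if }|\nabla v|>\tau .
\end{equation}
The second bound fails for $\Psi(A^{-1})$, which grows only logarithmically in $A$. This is the main difficulty.

\subsection*{Step 1: weighted inequalities}

On half of the unit ball centered at $x$ we have $f\le f(x)+L/2$. Since $e^{-f}$ is integrable, $f(x)\to\infty$ as $|x|\to\infty$. Put
\[
\vartheta(y)=\frac y{\sqrt{1+|y|^2}},\qquad h=\vartheta\cdot\nabla f-\nabla\cdot\vartheta,\qquad h_r=\inf_{|y|\ge r}h(y).
\]
Under (H3), $h_r\to\infty$, because $y\cdot\nabla f_0(y)\ge f_0(y)-f_0(0)$. Under (H1), $f$ is convex along rays outside $B_{r_0}$ and tends to infinity, so its radial derivative is bounded below by a positive constant for large $|y|$. In all cases $h_{r_1}>0$ for some $r_1$.

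Since $\nabla\cdot(\vartheta\ri)=-h\ri$ and $\vartheta$ points outward, the divergence theorem gives (cf.~\cite{BBCG})
\begin{equation}\label{eq:hardy}
\int_{B_r}h\,\psi\le\int_{B_r}|\nabla\psi|\qquad\text{for }0\le\psi\in W^{1,1}(B_r).
\end{equation}
Write $\|z\|_r^2=\int_{B_r}(|z|^2+|\nabla z|^2)$ for scalar or vector $z$. Taking $\psi=|z|^2$, we obtain for $r_1\le r'\le r\le\infty$
\begin{equation}\label{eq:hardy2}
\int_{B_r}|z|^2\le C\int_{B_r}|\nabla z|^2+C\int_{B_{r_1}}|z|^2,\qquad \int_{B_r\setminus B_{r'}}|z|^2\le\frac C{h_{r'}}\|z\|_r^2 ,
\end{equation}
with $C$ independent of $r$ and $r'$.

\subsection*{Step 2: coercivity on large balls}

\emph{There is $c\in(0,1)$ such that, for all sufficiently large $r$ and all gradient fields $z\in H^1(B_r;\R^d)$,}
\begin{equation}\label{eq:coercive}
Q_r(z):=\int_{B_r}\big(|\nabla z|^2+z\cdot\nabla^2f\,z\big)\ge c\,\|z\|_r^2 .
\end{equation}
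Otherwise there are radii $\varrho_n\to\infty$ and gradient fields $z_n$ with $\|z_n\|_{\varrho_n}=1$ and $Q_{\varrho_n}(z_n)\le1/n$. A subsequence converges weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to a field $z=\nabla\phi\in H^1(\ri)$. Let $H_-\ge0$ be the negative part of $\nabla^2f$. Then
\[
\int_{B_{\varrho_n}}z_n\cdot H_-z_n\to\int z\cdot H_-z .
\]
Under (H1) this holds because $H_-$ has compact support. Under (H3) it follows from the second inequality in~\eqref{eq:hardy2}. By lower semicontinuity, $Q_\infty(z)\le0$.

Bochner's identity
\[
\int(\nabla\cdot z-\nabla f\cdot z)^2=\int\big[\tr((\nabla z)^2)+z\cdot\nabla^2f\,z\big]
\]
extends from $C_c^\infty$ to $H^1(\ri)$ by density. Since $\nabla z$ is symmetric, its right side is $Q_\infty(z)$. Hence $\nabla\cdot(\ri\nabla\phi)=0$. By~\eqref{eq:hardy2}, $\phi\in L^2(\ri)$, and testing with cutoffs of $\phi$ gives $z=0$. It follows that
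\[
\int_{B_{\varrho_n}}|\nabla z_n|^2\le\frac1n+\int_{B_{\varrho_n}}z_n\cdot H_-z_n\to0 .
\]
Now~\eqref{eq:hardy2} gives $\|z_n\|_{\varrho_n}\to0$, a contradiction.

\subsection*{Step 3: the displacement is locally small}

\emph{If $\rho_n\to\ri$ weakly, then the corresponding $v_n$ tend to zero locally uniformly.}

Any limit of the plans $({\rm id},S_n)_\#\ri$ has cyclically monotone support and both marginals equal to $\ri$. It is therefore optimal, and so is concentrated on the diagonal. Hence $v_n\to0$ in $\ri$-probability. Monotonicity of $S$ gives
\[
v(y')\cdot(y'-y)\ge v(y)\cdot(y'-y)-|y'-y|^2 .
\]
If $|v(y)|\ge\delta$, this forces $|v(y')|\ge\delta/4$ whenever $|y'-y|\le\delta/4$ and the angle between $y'-y$ and $v(y)$ is at most $\pi/3$. For $y$ in a compact set, the $\ri$-measure of this sector is bounded below. This proves the claim.

By Pinsker's inequality, $\sup_{B_{r+1}}|v|$ is therefore as small as we wish when $r$ is fixed and $\F(\rho)$ is small enough.

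\subsection*{Step 4: the estimate inside a ball}

\emph{Fix $r$ for which~\eqref{eq:coercive} holds. There is $\ell_0>0$ such that, for $\F(\rho)$ small enough and $0<\ell\le\ell_0$,}
\begin{equation}\label{eq:inside}
\int_{B_r}b_\pm+P_\pm\ge\frac c4(P_\pm+N_r)-C_r\big(\ell P_++\ell^{-d}P_+^2\big).
\end{equation}
Let $\chi_\ell$ be a standard mollifier supported in $B_\ell$, with $\ell\le1$. Then $z=v*\chi_\ell$ is a gradient field. Split $\nabla v=M_1+M_2$, where $M_1=\nabla v\,1_{|\nabla v|\le\tau}$. By~\eqref{eq:psi}, Jensen's inequality and Young's convolution inequality,
\[
\frac12\int_{B_r}|M_1*\chi_\ell|^2\le(1+C\tau)(1+C_r\ell)P_\pm,\qquad \int_{B_r}|M_2*\chi_\ell|^2\le C_{r,\tau}\,\ell^{-d}P_+^2 .
\]
Use $|x+y|^2\le(1+\tau)|x|^2+(1+\tau^{-1})|y|^2$, and fix $\tau$ and $\ell_0$ small. This gives
\begin{equation}\label{eq:gradz}
\frac{1-c}2\int_{B_r}|\nabla z|^2\le\Big(1-\frac c2\Big)P_\pm+C_r\ell^{-d}P_+^2 .
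\end{equation}

Next, $|v-z|\le\omega_1+\omega_2$, where
\[
\omega_i(y)=\ell\int_{\R^d}\int_0^1|M_i(y-sx)|\,\chi_\ell(x)\ud s\ud x .
\]
By~\eqref{eq:psi}, $\int_{B_r}\omega_1^2\le C_r\ell^2P_+$ and $\int_{B_r}\omega_2\le C_r\ell P_+$. By Step~3 we may assume $|v-z|\le1$ on $B_r$. Distinguishing the cases $\omega_1\ge\omega_2$ and $\omega_1<\omega_2$ gives $|v-z|^2\le4\omega_1^2+2\omega_2$. Thus
\begin{equation}\label{eq:vz}
\int_{B_r}|v-z|^2\le C_r\ell P_+ .
\end{equation}

Finally, Step~3 and the continuity of $\nabla^2f$ give, on $B_r$,
\[
b_\pm\ge\frac12v\cdot\nabla^2f\,v-\frac c8|v|^2\ge\frac12z\cdot\nabla^2f\,z-\frac c2|z|^2+\frac c4|v|^2-C|v-z|^2 .
\]
By~\eqref{eq:coercive}, the integral over $B_r$ of the first two terms on the right is at least $-\frac{1-c}2\int_{B_r}|\nabla z|^2$. Together with~\eqref{eq:gradz} and~\eqref{eq:vz}, this proves~\eqref{eq:inside}.

\subsection*{Step 5: the estimate outside a ball}

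\emph{Let $\eta>0$. For every sufficiently large $r$, and for $\F(\rho)$ small enough depending on $r$,}
\begin{equation}\label{eq:outside}
\int_{|y|>r}b_\pm\ge\begin{cases}-\eta(P_\pm+N_r)&\text{under (H1) or (H2)},\\ -\eta(P_++N_r)&\text{under (H3)}.\end{cases}
\end{equation}

\emph{Case (H1).} Choose $r_2>r_0$ such that $f(x)>\max_{B_{r_0}}f$ for $|x|\ge r_2$. We claim that $\Br(y,x)\ge0$ if $|x|,|y|\ge r_2$. This is clear if the segment from $x$ to $y$ misses $B_{r_0}$. Otherwise let $x'$ be its first point in $B_{r_0}$. Convexity on $[x,x']$ gives
\[
f(x)+\nabla f(x)\cdot(x'-x)\le f(x')<f(x).
\]
So the tangent line at $x$ decreases toward $y$, and its value at $y$ is at most $f(x')<f(y)$. This proves the claim.

Let $r\ge r_2+1$, and assume $|v|\le1$ on $B_r$. For $|y|>r$ and $\hat y=y/|y|$, monotonicity gives $S(y)\cdot\hat y\ge S(r\hat y)\cdot\hat y\ge r_2$. Hence $b_\pm(y)\ge0$.

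\emph{Case (H3).} Let $\psi=\sqrt{1+|v|^2}-1$. Then $b_\pm\ge-C\min(|v|^2,|v|)\ge-C\psi$. By~\eqref{eq:psi},
\[
|\nabla\psi|\le\min(|v|,1)\,|\nabla v|\le C(\psi+\Psi(A)).
\]
Letting the radius in~\eqref{eq:hardy} tend to infinity, we obtain
\[
h_r\int_{|y|>r}\psi\le C\Big(N_r+\int_{|y|>r}\psi+P_+\Big).
\]
Since $h_r\to\infty$, \eqref{eq:outside} follows.

\emph{Case (H2).} Let $v^\perp$ be the component of $v(y)$ orthogonal to $y$. We first show that, for $|y|$ larger than a constant depending only on $f$,
\begin{equation}\label{eq:pointwise}
b_\pm\ge\frac{|v|^2}{4\sigma^2}-C|v^\perp|^2 .
\end{equation}
By~\eqref{eq:mix}, $b_\pm\ge|v|^2/(2\sigma^2)-C|v|$. This proves~\eqref{eq:pointwise} when $|v|$ exceeds a constant $C_1$. If $|v|\le C_1$ and $x\in[y,y+v]$, then~\eqref{eq:radial} gives $y\cdot\nabla^2g_1(x)y\le C$. Hence
\[
v\cdot\nabla^2g_1(x)v\le C|v^\perp|^2+C|v|^2/|y|^2 .
\]
Since $\nabla^2g_2\to0$ at infinity, Taylor's formula gives~\eqref{eq:pointwise}.

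We now bound $v^\perp$. Write $v=\nabla\phi$, where $\phi$ has mean zero on $B_{r_1}$. The Poincar\'e inequality on $B_{r_1}$ and~\eqref{eq:hardy2} give
\begin{equation}\label{eq:phi}
\int_{|y|>r}\phi^2\le\frac C{h_r}\int|v|^2 .
\end{equation}
Let $n(y)\ge0$ be the negative part of the smallest eigenvalue of $\nabla v(y)$. For $0<s\le1$, both $s-1-\log s$ and $s^{-1}-1+\log s$ are at least $(1-s)^2/2$. Thus $n^2\le2\Psi(A^{\pm1})$ for both signs.

For $i\ne j$ put $e_{ij}(y)=(y_ie_j-y_je_i)/|y|$, where $(e_i)$ is the standard basis. These vectors are orthogonal to $y$ and have length at most one, and $|v^\perp|^2=\sum_{i\ne j}(e_{ij}\cdot v)_+^2$. Taylor's formula gives, for $0<\ell\le1$,
\[
e_{ij}\cdot v(y)\le\frac{\phi(y+\ell e_{ij})-\phi(y)}\ell+\int_0^\ell n(y+se_{ij})\ud s .
\]
On $\{|y|>r\}$, the field $e_{ij}$ is $r^{-1}$-Lipschitz. For $r\ge2$ and $0\le s\le1$, the map $y\mapsto y+se_{ij}(y)$ is therefore bi-Lipschitz there with constant $2$. It increases $|y|^2$ by an amount in $[0,1]$. So it maps $\{|y|>r\}$ into itself and, by~\eqref{eq:mix}, changes $f$ by a bounded amount. Square the positive parts in the last display, integrate, and change variables:
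\[
\int_{|y|>r}|v^\perp|^2\le\frac C{\ell^2}\int_{|y|>r}\phi^2+C\ell^2P_\pm .
\]
With~\eqref{eq:phi} and $\ell=h_r^{-1/4}$, the right side is at most $Ch_r^{-1/2}\big(N_r+\int_{|y|>r}|v|^2+P_\pm\big)$. For large $r$, the middle term is absorbed by the positive term in~\eqref{eq:pointwise}. This proves~\eqref{eq:outside}.

\subsection*{Step 6: proof of (a) and (b)}

Take $\eta\le c/8$, and fix $r$ for which~\eqref{eq:inside} and~\eqref{eq:outside} hold. By~\eqref{eq:FG} and~\eqref{eq:outside},
\[
\F(\rho)\ge(1-\eta)P_+-(L/2+\eta)N_r .
\]
By Step~3, $P_+\to0$ as $\F(\rho)\to0$. So we may take $\ell=P_+^{1/(d+1)}$ in~\eqref{eq:inside}. (If $P_+=0$, the error term vanishes for every $\ell$.) With the plus sign, \eqref{eq:inside} and~\eqref{eq:outside} give
\[
\F(\rho)\ge\frac c8(P_++N_r)-C_rP_+^{1+\frac1{d+1}} .
\]
Hence $P_++N_r\le16\F(\rho)/c$ when $\F(\rho)$ is small.

With the minus sign, they give $\G(\rho)\ge-C_r\F(\rho)^{1+1/(d+1)}$ under (H1) or (H2). This is (a), and it implies (b) in these cases. Under (H3) they give
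\[
\G(\rho)\ge-\frac{16\eta}c\F(\rho)-C_r\F(\rho)^{1+\frac1{d+1}} .
\]
Since $c$ does not depend on $\eta$, (b) follows.

\subsection*{Step 7: proof of (c)}

The negative parts of $b_-$ are uniformly integrable over $\{\F\le M\}$. Indeed, under (H1), with $\hat v=v/|v|$,
\[
b_-(y)=\int_0^{|v|}s\,\hat v\cdot\nabla^2f(y+s\hat v)\hat v\ud s\ge-2r_0L(|y|+r_0).
\]
Under (H3), $b_-\ge-C(|S(y)|+|y|)$, and $\ri$ has all exponential moments. Uniform integrability of $|S|$ then follows from the entropy inequality
\[
k\int_{|x|>r}|x|\ud\rho\le M+\log\int e^{k|x|1_{|x|>r}}\ud\ri ,
\]
by letting first $r$ and then $k$ tend to infinity.

Consequently $\G$ is bounded below on $\{\F\le M\}$. By Step~3, $\liminf\G(\rho_n)\ge0$ for every sequence in this set that converges weakly to $\ri$.

Choose a sequence $(\zeta_i)$ in $C_c^\infty$ such that every test field is a $C^1$ limit of members with a common compact support. Suppose that (c) fails for each family $n\zeta_1,\dots,n\zeta_n$. Then there are $\rho_n$ with $\F(\rho_n)\le M$ and
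\[
-C\le\G(\rho_n)<-\eta-n^2\sum_{i\le n}J_{\zeta_i}(\rho_n)^2 .
\]
The entropy bound makes $(\rho_n)$ tight. Any limit point $\rho$ has $J_{\zeta_i}(\rho)=0$ for all $i$. Thus $\nabla(e^f\rho)=0$, and $\rho=\ri$. This contradicts $\G(\rho_n)<-\eta$. \qed

\section{Proof of the convergence rates}\label{ap:rates}

\subsection*{Parts (i) and (ii)}

Let $a=3$ and $w=w_{\ri}$. Constants may depend on $f,t_0,M$, but not on the solution or on $t_{\max}$. Define
\[
V=t^2E+2t\dot w+4w .
\]
For regular solutions, $V$ is four times the Lyapunov function of Sec.~\ref{sec:review}. By~\eqref{eq:speed}, $|\dot w|\le2\sqrt{wK}$, so $V\ge t^2(E-K)+(t\sqrt K-2\sqrt w)^2$. Hence, almost everywhere,
\begin{equation}\label{eq:V}
t^2\F(\rho_t)\le V\le(t\sqrt E+2\sqrt w)^2\le Ct^2,\qquad t^2E\le2V+8w .
\end{equation}
Wherever Lemma~\ref{lem:second} applies with $\nu=\ri$, we have in the sense of distributions
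\begin{equation}\label{eq:Vdot}
\dot V\le2tE-6tK+2t\,\cL w\le2t(D+\Gamma).
\end{equation}

\emph{Step 1: the energy tends to zero uniformly.} Let $\eta>0$, and take $\zeta_i$ from Proposition~\ref{prop:key}(c) with $M+1$ in place of $M$. Then~\eqref{eq:Vdot} holds with $\Gamma=\eta+\sum_iJ_i^2$, where $J_i(t)=J_{\zeta_i}(\rho_t)$. Put $j_i=\int\zeta_i\cdot\ud m_t$. By~\eqref{eq:euler}, $J_i$ and $j_i$ are Lipschitz, and almost everywhere
\[
J_i=\frac{\ud j_i}{\ud t}+\frac3tj_i-\int\nabla\zeta_i:\ud\Sigma_t,\qquad |j_i|+|\dot J_i|\le C_\eta\sqrt K,\qquad |J_i|\le C_\eta .
\]
Multiply the first equation by $J_i$ and integrate by parts in time. Since $K\le M$,
\[
\int_{t_0}^tJ_i^2\le C_\eta\Lambda(t),\qquad\text{where }\Lambda(t)=1+\int_{t_0}^t\sqrt K .
\]
Thus $V\le\eta t^2+C_\eta t\Lambda$. Also $w\le C\Lambda^2$ and $\Lambda\le Ct$. So~\eqref{eq:V} gives
\begin{equation}\label{eq:E}
E(t)\le2\eta+C_\eta\Lambda(t)/t\qquad\text{for almost every }t.
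\end{equation}
Another integration by parts gives
\[
\int_{t_0}^t\frac{\Lambda^2}{s^3}\ud s\le\frac1{2t_0^2}+\int_{t_0}^t\frac{\Lambda\sqrt K}{s^2}\ud s\le\frac1{2t_0^2}+\frac12\int_{t_0}^t\frac{\Lambda^2}{s^3}\ud s+\frac12\int_{t_0}^t\frac Ks\ud s .
\]
The last integral is at most $E_0/6$, by the energy inequality. Hence $\int_{t_0}^t\Lambda^2s^{-3}\ud s\le C$. Since $E$ is non-increasing, \eqref{eq:E} implies
\[
(E(t)-2\eta)_+^2\,\log(t/t_0)\le C_\eta .
\]
Therefore, for every $\eps_0>0$ there is $t_*$, depending only on $f,t_0,M,\eps_0$, such that $E(t)\le\eps_0/2$ for $t\ge t_*$. In particular, $\F(\rho_t^\eps)\le\eps_0$ for $t\ge t_*$ and small $\eps$.

\emph{Step 2: the almost optimal rate.} Let $\eta>0$. By Step~1 and Proposition~\ref{prop:key}(b), \eqref{eq:Vdot} holds for $t>t_*$ with $\Gamma=\frac\eta2\F(\rho_t)$. By~\eqref{eq:V},
\[
\dot V\le\frac\eta tV+2Mte^{-t}.
\]
Gr\"onwall's inequality and the bound $V(t_*+)\le Ct_*^2$ give $V\le C_\eta t^\eta$. So $\F(\rho_t)\le C_\eta t^{-2+\eta}$ for almost every $t>t_*$, and for every such $t$ by lower semicontinuity. For $t\le t_*$ we use $\F(\rho_t)\le M$. This proves (ii). The same bound holds under (H1).

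\emph{Step 3: the exact rate.} Assume (H1) or (H2). By Proposition~\ref{prop:key}(a), after increasing $t_*$ we may take $\Gamma=C\F(\rho_t)^{1+1/(d+1)}$. Step~2 with $\eta=1$ gives $\F(\rho_t)\le C/t$. Hence
\[
\dot V\le Ct^{-1-\frac1{d+1}}V+2Mte^{-t}\qquad\text{for }t>t_* .
\]
The coefficient of $V$ and the last term are integrable, so $V\le C$. As in Step~2, this proves (i). \qed

\subsection*{Part (iii)}

For $\nu\in\cS$ put $\Phi_\nu=w_\nu+\F(\nu)/\kappa$. Since $\G(\rho;\nu)\ge-\frac\kappa2W_2^2(\rho,\nu)$, Lemma~\ref{lem:second} gives
\begin{equation}\label{eq:super}
\cL\Phi_\nu\le2K-\F(\rho_t)+\kappa\Phi_\nu .
\end{equation}
In particular, each $\Phi_\nu$ is locally semiconcave. The minimum of finitely many of them is again locally semiconcave. At almost every point, its first two derivatives agree with those of a function that attains the minimum. So this minimum satisfies~\eqref{eq:super}.

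The infimum $\Phi=\inf_{\nu\in\cS}\Phi_\nu\ge0$ of continuous functions equals the infimum over a countable subfamily. By monotone convergence, $\Phi$ satisfies~\eqref{eq:super} as well. By~\eqref{eq:speed}, the increments of each $\sqrt{\Phi_\nu}$ are bounded by $\int\sqrt K$, and so $|\dot\Phi|\le2\sqrt{\Phi K}$.

To bound $\Phi$, we follow Otto and Villani~\cite{OV}. Let $\nu_s$ be the Fokker--Planck flow started at $\rho_t$, and let $\mathcal I$ be the Fisher information of $\nu_s$ relative to $\ri$. The flow has metric speed $\sqrt{\mathcal I}$, and $\frac{\ud}{\ud s}\F(\nu_s)=-\mathcal I$~\cite[Ch.~11]{AGS}. By the log-Sobolev inequality, $\F(\nu_s)$ decreases continuously to zero, and
\[
W_2(\rho_t,\nu_s)\le\sqrt{2/\lambda}\,\Big(\sqrt{\F(\rho_t)}-\sqrt{\F(\nu_s)}\Big).
\]
Choose $s$ with $\sqrt{\F(\nu_s)}=\frac\kappa{\kappa+\lambda}\sqrt{\F(\rho_t)}$, and use $\nu_s^\eps\in\cS$ as a competitor. Letting $\eps\to0$ gives $\Phi\le\F(\rho_t)/(\kappa+\lambda)$. With $q=\lambda/(\kappa+\lambda)$, we conclude that
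\[
\cL\Phi\le2K-q\F(\rho_t)=(2+q)K-qE+qD,\qquad |\dot\Phi|\le E/\sqrt{\kappa+\lambda}.
\]

Let $k=2a/(2+q)$, so that $kq=\theta$, and put $\mathcal E=E+k\dot\Phi/t$. The terms containing $K$ cancel, and
\[
\dot{\mathcal E}\le-\frac\theta t\mathcal E+\frac\theta tD+\frac{k(\theta-a-1)}{t^2}\dot\Phi .
\]
For $t\ge\max(t_0,2k/\sqrt{\kappa+\lambda})$ we have $E/2\le\mathcal E\le3E/2$. Hence
\[
\frac{\ud}{\ud t}(t^\theta\mathcal E)\le\frac C{t^2}\,t^\theta\mathcal E+\theta E_0t^{\theta-1}e^{-t}.
\]
Gr\"onwall's inequality, together with $E\le E_0$ at earlier times, proves (iii). \qed

\section{Existence of weak solutions}\label{ap:exist}

We prove part (iv). If $E_0=0$, take the stationary solution. Assume from now on that $E_0>0$.

\emph{Step 1: a time discretization.} Let $H=H^k(\R^d;\R^d)$ with $k>d/2+1$, so that $H$ embeds in $C_b^1$. For $\rho\in\mathcal P_2$, the functional $\zeta\mapsto J_\zeta(\rho)$ is bounded on $H$. Fix a bounded time interval and a small step $\tau$. Put $t_n=t_0+n\tau$ and $q_n=1-a\tau/t_n$. Given $(\rho_n,u_n)$, the Lax--Milgram lemma provides $z_n\in H$ with
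\begin{equation}\label{eq:scheme}
\int(z_n-q_nu_n)\cdot\zeta\ud\rho_n+\tau^{3/2}\langle z_n,\zeta\rangle_H=\tau J_\zeta(\rho_n)\qquad\text{for all }\zeta\in H .
\end{equation}
Define
\[
\rho_{n+1}=({\rm id}+\tau z_n)_\#\rho_n,\qquad u_{n+1}=z_n\circ({\rm id}+\tau z_n)^{-1}.
\]
Write $K_n=\frac12\int|u_n|^2\ud\rho_n$ and $E_n=K_n+\F(\rho_n)$. We show by induction that the scheme is well defined and that
\begin{equation}\label{eq:discrete}
E_{n+1}+(1-q_n^2)K_n+\tfrac12\tau^{3/2}\|z_n\|_H^2\le E_n .
\end{equation}

By the induction hypothesis, $K_j\le E_0$ for $j\le n$. So the second moment of $\rho_n$ is bounded independently of $\tau$. Taking $\zeta=z_n$ in~\eqref{eq:scheme} gives
\[
\tfrac12\int|z_n|^2\ud\rho_n-q_n^2K_n+\tau^{3/2}\|z_n\|_H^2\le\tau J_{z_n}(\rho_n)\le C\tau\|z_n\|_H .
\]
Hence $\tau\|z_n\|_H\le C\tau^{1/4}$, and ${\rm id}+\tau z_n$ is a diffeomorphism for small $\tau$. The first term on the left is $K_{n+1}$. Moreover,
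\begin{align*}
\F(\rho_{n+1})-\F(\rho_n)&=\int\big[f(x+\tau z_n)-f(x)-\log\det(I+\tau\nabla z_n)\big]\ud\rho_n\\
&\le-\tau J_{z_n}(\rho_n)+C\tau^2\|z_n\|_H^2 .
\end{align*}
Adding the two estimates proves~\eqref{eq:discrete} for small $\tau$.

\emph{Step 2: passage to the limit.} Let $m_n=\rho_nu_n$ and $\Sigma_n=\rho_nu_n\otimes u_n$. For test functions $\phi$ and $\zeta$, Taylor's formula and~\eqref{eq:scheme} give
\begin{align*}
\int\phi\ud(\rho_{n+1}-\rho_n)&=\tau\int\nabla\phi\cdot\ud m_{n+1}+O(\tau^2),\\
\int\zeta\cdot\ud(m_{n+1}-q_nm_n)&=\tau\int\nabla\zeta:\ud\Sigma_{n+1}+\tau J_\zeta(\rho_n)+O\big(\tau^{5/4}+\tau^{3/2}\|z_n\|_H\big).
\end{align*}
By~\eqref{eq:discrete} and the Cauchy--Schwarz inequality, the errors sum to $O(\tau^{1/4})$ over a bounded time interval.

Interpolate piecewise constantly and let $\tau\to0$ along a diagonal subsequence over growing time intervals. By tightness and the Arzel\`a--Ascoli theorem, $\rho$ and $m$ converge weakly at each time to weakly continuous curves. By Helly's theorem, $E$ converges pointwise, and we take the right-continuous version of the limit. The functions $K$ and the measures $\Sigma$ converge weakly-$*$.

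The limit satisfies~\eqref{eq:euler} and $\dot E\le-2aK/t$. The inequality
$\left(\begin{smallmatrix}\rho&m^\top\\ m&\Sigma\end{smallmatrix}\right)\ge0$
is preserved, so $m=\rho u$ and $R=\Sigma-\rho u\otimes u\ge0$. Lower semicontinuity and Fatou's lemma give $\tr\Sigma_t(\R^d)\le2K$ and $D\ge0$ almost everywhere. Thus Definition~\ref{def} holds on $[t_0,\infty)$, except possibly for the upper bound on $D$.

\emph{Step 3: making the defect small.} We use the restart idea of~\cite{FJL}. The function
\[
\underline E(t)=\tfrac12\int|u_t|^2\ud\rho_t+\F(\rho_t)
\]
is lower semicontinuous. So $\underline E\le E$ everywhere, with equality at $t_0$. Let $t'$ be the infimum of the times at which $E-\underline E>\delta E_0e^{-t}$. If $t'$ is finite, then right-continuity of $E$ and lower semicontinuity of $\underline E$ give
\[
E(t')-\underline E(t')\ge\delta E_0e^{-t'} .
\]
In particular, $t'>t_0$. From time $t'$ on, replace the solution by one constructed as in Steps 1--2, with data $(\rho_{t'},u_{t'})$ and energy $\underline E(t')$. The curves $\rho$ and $m$ stay continuous and $E$ jumps down, so the properties of Step~2 are preserved.

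Repeat this procedure with the same threshold $\delta E_0e^{-t}$. A restart at time $t'$ lowers $E\ge0$ by at least $\delta E_0e^{-t'}$, so there are finitely many restarts in each bounded interval. The resulting global solution satisfies
\[
\tfrac12\tr R_t(\R^d)+D(t)\le E(t)-\underline E(t)\le\delta E_0e^{-t}
\]
for almost every $t$. \qed

\end{document}
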